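# Identification of a scalar cascade of monotone subsystems with normal noise from two input levels

Claude

*Autonomous unpublished manuscript*

A cascade of an unknown number of scalar memoryless subsystems is observed only at its input and output. Each subsystem adds normal noise of unknown positive variance. The characteristics after the first are monotone, but are neither affine nor quantizers. We show that the output distributions at any two inputs distinguished by the first subsystem determine the length of the cascade, these characteristics and the variances, up to affine rescaling of the hidden signals. Under a growth condition and a non-resonance condition, and apart from countably many second levels, unknown sub-Gaussian noise distributions with a normal component are recovered as well. A strongly consistent algorithm is given for normal noise and Lipschitz characteristics.

## 1. Introduction and preliminaries

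We consider $m$ randomly disturbed subsystems in series,

$$X_1=\Phi_1(U)+Z_1,\qquad X_k=\Phi_k(X_{k-1})+Z_k\quad(2\le k\le m),\qquad Y=X_m. \tag{1.1}$$

The signals $X_k$ are scalar, the noises have zero mean, and $U,Z_1,\dots,Z_m$ are independent. Only $U$ and $Y$ are measured. The length $m$, the characteristics $\Phi_k$ and the noise distributions are to be found.

The Borel function $\Phi_1$ is arbitrary. An input $u$ acts through the number $a=\Phi_1(u)$, which we call its *level*, and $E_a$ denotes expectation at that level. We put $W_1=a$ and $W_k=\Phi_k(X_{k-1})$, so that $X_k=W_k+Z_k$. Normal noises always have positive variance.

**Definition 1**
A monotone function on $R$ is a *quantizer* if it takes finitely many values on every bounded interval. A function is *admissible* if it is monotone, not affine and not a quantizer.

Neither continuity nor invertibility is required. Saturation, dead-zone and rectifier characteristics are admissible.

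**Definition 2**
Cascades $S$ and $S^*$ are *equivalent* if they have the same length and there are maps $H_k(x)=b_kx+d_k$, with $b_k\ne0$ and $H_m(x)=x$, such that:

- corresponding levels satisfy $a^*=H_1(a)$;
- $Z_k^*$ is distributed as $b_kZ_k$;
- $\Phi_k^*\circ H_{k-1}=H_k\circ\Phi_k$ outside a countable set, for $k\ge2$.

Equivalent cascades differ only in the units and origins of their hidden signals, so no experiment separates them. Changing signs of hidden signals, we assume throughout that $\Phi_2,\dots,\Phi_m$ are non-decreasing.

Greblicki and Krzyżak (1979) estimated the optimal model of a two-element cascade, with the interconnection measured and the first regression invertible. They pointed to longer cascades, such as a river carrying pollutants. Later non-parametric identification has largely been concerned with inaccessible interconnections; see Greblicki and Pawlak (2008).

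With one hidden signal, (1.1) is related to the transformation model of Horowitz (1996). The closest result known to us is that of Khemakhem et al. (2020). They identify one hidden layer, possibly multivariate, from finitely many input values, given an injective characteristic and a fixed output noise distribution. Kivva et al. (2022) need no input when that layer is a normal mixture and the characteristic is piecewise affine. Several hidden layers have been identified in branching graphs by Kong et al. (2023), and for discrete hidden variables by Lee and Gu (2025). Cai et al. (2019) used chains of the form (1.1) to infer the direction of causation.

Without noise, only the composition $\Phi_m\circ\dots\circ\Phi_1$ can be learned, and two inputs reveal just two of its values. Our main result, Theorem 3, shows that for normal noises and admissible $\Phi_2,\dots,\Phi_m$, the output distributions at any two distinct levels determine the cascade up to equivalence. Thus two functions of one variable determine $m-1$ such functions, however large $m$ is. There are no exceptional systems or levels, and one level does not suffice. Theorem 4 treats unknown noise distributions under additional conditions, and Theorem 5 gives a consistent algorithm for normal noise and Lipschitz characteristics.

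The proof uses the curve $x\mapsto(F_0(x),F_1(x))$ traced by the distribution functions of a signal at the two levels. Such an operating characteristic is invariant under increasing transformations of the signal (Green and Swets 1966). We show that the scale of the signal can nevertheless be read from the curve: it is the uniformizing parameter of the curve's Riemann surface. The subsystems can therefore be removed one at a time, starting at the output.

## 2. Output distributions

Let $\gamma_\sigma$ be the centred normal distribution with variance $\sigma^2>0$, and let $g_\sigma$ be its density. A distribution function $F$ is *smoothed* if it belongs to a distribution of the form $\mu*\gamma_\sigma$. Then

$$F(z)=\int\mu(-\infty,w]\,g_\sigma(z-w)\,dw$$

is entire, $F'>0$ on $R$, and

$$|F(x+iy)|\le F(x)\exp(y^2/2\sigma^2). \tag{2.1}$$

In particular, $F$ has order at most two.

Given levels $a_0,a_1$, the *pair* of a signal is $F=(F_0,F_1)$, where $F_j$ is its distribution function at level $a_j$. A pair is smoothed if both components are. We write $\bar F_j=1-F_j$.

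The next lemma says that the two tails cannot cancel to a higher order. Its proof uses the variation-diminishing property of the normal kernel (Karlin 1968), which we verify in the form needed.

**Lemma 1**
Let the noises be normal, let $\Phi_2,\dots,\Phi_m$ be non-decreasing and non-constant, and let $a_0\ne a_1$. Let $F$ be the pair of any $X_k$. For real $(c_0,c_1)\ne(0,0)$ and $\varepsilon>0$,

$$|c_0\bar F_0(x)+c_1\bar F_1(x)|\ge\big(\bar F_0(x)+\bar F_1(x)\big)^{1+\varepsilon} \tag{2.2}$$

for all large $x$. In particular, $F_0\ne F_1$.

*Proof.* For finite positive measures, write $\kappa\succeq\mu$ if for every $\varepsilon>0$ there is $c>0$ such that $\kappa(I)\ge c\mu(I)^{1+\varepsilon}$ for all right half-lines $I$, including $R$. We use three facts.

(i) The relation is preserved by images under a non-decreasing map. By Jensen's inequality it is also preserved by convolution with $\gamma_\sigma$.

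(ii) If $\kappa$ charges every right half-line, it suffices to check half-lines far to the right.

(iii) If $\kappa\ne0$ and the support of $\mu$ is bounded above, then $\kappa*\gamma_\sigma\succeq\mu*\gamma_\sigma$. Indeed, for large $x$ the first tail is at least $\exp(-x^2/2\sigma^2-Cx)$, and the second is at most $\exp(-x^2/2\sigma^2+Cx)$.

Call a signed measure with Jordan decomposition $\eta^+-\eta^-$ *ordered* if $\eta^+\ne0$ and either $\eta^-=0$ or there is a point $b$ such that $\eta^-$ is concentrated on $(-\infty,b]$ and $\eta^+$ on $[b,\infty)$.

Let $\mu_k$ be the sum of the two distributions of $X_k$, and let $\eta_k$ be their combination with coefficients $c_0,c_1$. Define $\nu_k$ and $\xi_k$ in the same way from $W_k$. With $\gamma=\gamma_\sigma$ the distribution of $Z_k$, we have $\mu_k=\nu_k*\gamma$ and $\eta_k=\xi_k*\gamma$. We prove by induction that, after a possible change of sign depending on $k$,

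$$\eta_k\text{ is ordered and }\eta_k^+\succeq\mu_k. \tag{2.3}$$

This implies (2.2), since the constant $c$ can be absorbed by changing $\varepsilon$.

We first show that, up to sign,

$$\xi_k\text{ is ordered and }\xi_k^+*\gamma\succeq\mu_k. \tag{2.4}$$

For $k=1$ we have $\xi_1=c_0\delta_{a_0}+c_1\delta_{a_1}$, and (iii) applies.

Let $k>1$ and assume (2.3) for $k-1$. The measure $\xi_k$ is the image of $\eta_{k-1}$ under $\Phi_k$. If $\eta_{k-1}^-=0$, it is positive and non-zero. Otherwise it is non-positive to the left of $\Phi_k(b)$ and non-negative to the right. It is again non-zero, because $\{\Phi_k\ne\Phi_k(b)\}$ contains a half-line and the analytic density of $\eta_{k-1}$ has only isolated zeros. Hence one of $\pm\xi_k$ is ordered.

If $\Phi_k$ is bounded above, (iii) gives (2.4). If not, $\xi_k$ agrees far to the right with the image of $\eta_{k-1}^+$, which charges every right half-line. Then $\xi_k$ itself is ordered, and (i) and (ii) give (2.4).

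It remains to deduce (2.3). This is immediate if $\xi_k^-=0$. Otherwise let $b$ now be a point separating $\xi_k^-$ from $\xi_k^+$. The ratio of the densities of $\xi_k^-*\gamma$ and $\xi_k^+*\gamma$ is $A_-/A_+$, where

$$A_\pm(y)=\int\exp\Big(\frac{y(w-b)}{\sigma^2}-\frac{w^2}{2\sigma^2}\Big)\,\xi_k^\pm(dw).$$

Here $A_-$ is non-increasing and $A_+$ is non-decreasing. The two measures cannot both have an atom at $b$, so $A_-\to0$ or $A_+\to\infty$ as $y\to\infty$. The ratio therefore decreases to zero. Consequently $\eta_k$ is ordered, and the tail of $\eta_k^+$ is asymptotic to that of $\xi_k^+*\gamma$. Now (2.4) and (ii) give (2.3). □

## 3. Prime pairs

**Definition 3**
A smoothed pair $F$ is *prime* if, in every factorization $F=\Theta\circ s$ with entire $s:\mathbb C\to\mathbb C$ and $\Theta:\mathbb C\to\mathbb C^2$, the function $s$ is affine.

Common right factors of entire functions were studied by Eremenko and Rubel (1996). We need two classical results.

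- *Wiman's theorem* (Titchmarsh 1939, Chapter 8). A non-constant entire function that is bounded on a curve tending to infinity has order at least $1/2$.
- *Pólya's theorem* (Pólya 1926). If $\Theta$ and $s$ are non-constant entire functions, $\Theta\circ s$ has finite order and $\Theta$ is not of order zero, then $s$ is a polynomial.

**Lemma 2**
Let $F$ be a smoothed distribution function, and let $F=\Theta\circ s$ with $\Theta$ and $s$ entire. If $|s(x)|\to\infty$ as $x\to+\infty$, then $s$ is affine.

*Proof.* The function $\Theta$ is non-constant and bounded on the curve $s([0,\infty))$. By the two theorems above, $s$ is a polynomial. Let $q$ be its degree.

Near infinity, $s(z)=c\,t(z)^q$ with a conformal map $t(z)=z+O(1)$. For $\omega^q=1$, put $\tau_\omega(z)=t^{-1}(\omega t(z))$. Then, for large $|z|$,

$$F(z)=F(\tau_\omega(z)),\qquad\tau_\omega(z)=\omega z+O(1). \tag{3.1}$$

If $q$ is even, take $\omega=-1$ and let $z=x\to+\infty$. The left side tends to one, while by (2.1) the right side tends to zero. This is impossible.

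If $q\ge3$ is odd, (2.1) and (3.1) show that $F$ is bounded on each of the $q$ lines $\omega^{-1}R$. These lines divide the plane into sectors of opening $\pi/q<\pi/2$. Since $F$ has order at most two, the Phragmén–Lindelöf principle makes it bounded in every sector, and hence constant. This is also impossible, so $q=1$. □

**Theorem 1** (primeness of the signals)
Under the assumptions of Lemma 1, the pair of every $X_k$ is prime.

*Proof.* Let $F=\Theta\circ s$ with $\Theta=(\Theta_0,\Theta_1)$. By Lemma 2 it suffices to show that $|s(x)|\to\infty$ as $x\to+\infty$.

Suppose instead that $x_n\to+\infty$ and $s(x_n)\to\zeta\in\mathbb C$. The non-constant functions $1-\Theta_0$ and $1-\Theta_1$ both vanish at $\zeta$. Let $l$ be the smaller of the two multiplicities. For large $n$,

$$\bar F_0(x_n)+\bar F_1(x_n)\ge c|s(x_n)-\zeta|^l.$$

Some non-trivial complex combination of $1-\Theta_0$ and $1-\Theta_1$ vanishes at $\zeta$ to order at least $l+1$. Taking its real or imaginary part at the points $s(x_n)$, we obtain real $(c_0,c_1)\ne(0,0)$ with

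$$|c_0\bar F_0(x_n)+c_1\bar F_1(x_n)|\le C\big(\bar F_0(x_n)+\bar F_1(x_n)\big)^{1+1/l}.$$

This contradicts (2.2) for $\varepsilon=1/(2l)$. □

Two parametrizations of the same real curve are related by a function that is, at first sight, analytic only near the real line. The next lemma replaces it by entire functions.

**Lemma 3**
Let $F,G:\mathbb C\to\mathbb C^2$ have non-constant entire components. Suppose that $G=F\circ h$ near $0$, where $h$ is conformal near $0$. Then there are entire $\Theta,s,t$ such that

$$F=\Theta\circ s,\qquad G=\Theta\circ t,\qquad t=s\circ h\ \text{ near }0.$$

*Proof.* We use Weierstrass's analytic configuration (Weyl 1955, Chapter I). A *function element* is a pair $(P,Q)$ of non-constant functions, holomorphic near $0$, for which $\tau\mapsto(P(\tau),Q(\tau))$ is one-to-one. Pairs related by a conformal change of $\tau$ fixing $0$ are identified. Neighbouring elements are obtained by moving the centre, with $\tau$ as a local coordinate. Every connected component of the set of elements is then a Riemann surface. The map $\theta$ sending an element to $(P(0),Q(0))$ is holomorphic and non-constant on each component.

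Near any $z_0$, choose a local coordinate $v$ with $F_0=F_0(z_0)+v^n$. Let $e$ be the greatest common divisor of $n$ and the exponents occurring in the expansion of $F_1-F_1(z_0)$ in powers of $v$. Then $F$ is locally a one-to-one holomorphic function of $\tau=v^e$, and so defines an element $r_F(z_0)$. The map $r_F$ is holomorphic on $\mathbb C$, and $\theta\circ r_F=F$. Define $r_G$ likewise.

Since $r_G=r_F\circ h$ near $0$, both maps take values in one component. Let $\pi$ be its universal covering, and lift $r_F,r_G$ to maps $s,t$ with $t(0)=s(h(0))$. Then $t=s\circ h$ near $0$.

By the uniformization theorem, the covering surface is the sphere, the disc or the plane. It is not the sphere, because $\theta\circ\pi$ is holomorphic and non-constant. It is not the disc, by Liouville's theorem applied to $s$. Hence it is the plane, and we take $\Theta=\theta\circ\pi$. □

**Theorem 2** (uniqueness of the scale)
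Let $F$ be a prime pair, let $G$ be a smoothed pair, and put $h=F_0^{-1}\circ G_0$ on $R$. If $G_1=F_1\circ h$ on an infinite bounded set, then $h$ is affine and $G=F\circ h$.

*Proof.* The map $h$ is a real-analytic bijection of $R$ with $h'>0$. By the identity theorem, $G=F\circ h$ on $R$, and hence on a complex neighbourhood of $0$.

Apply Lemma 3. Since $F$ is prime, $s$ is affine, so $h$ is the restriction of the entire function $s^{-1}\circ t$. Now $G_0=F_0\circ h$ on $\mathbb C$, and $h(x)\to+\infty$ as $x\to+\infty$. Lemma 2 shows that $h$ is affine. □

**Lemma 4**
Let $X$ have a prime pair $F$, and let $\Phi$ be non-decreasing.

(a) If the pair of $\Phi(X)$ is smoothed, then $\Phi$ is affine.

(b) Suppose that $\Phi$ is not a quantizer. Let $X^*$ have a smoothed pair $F^*$, and let $\Phi^*$ be non-decreasing. If $\Phi(X)$ and $\Phi^*(X^*)$ have the same pair, there is an increasing affine $H$ such that $F=F^*\circ H$, and $\Phi=\Phi^*\circ H$ outside a countable set.

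*Proof.* Put $x(w)=\sup\{x:\Phi(x)\le w\}\in[-\infty,\infty]$. The pair of $\Phi(X)$ is $G(w)=F(x(w))$.

In case (a), $x=F_0^{-1}\circ G_0$ is affine by Theorem 2, and $\Phi$ is its inverse.

In case (b), define $x^*(w)$ from $\Phi^*$ and put $h=F_0^{-1}\circ F_0^*$. From $F(x(w))=F^*(x^*(w))$ we get $x(w)=h(x^*(w))$. We also get $F_1^*=F_1\circ h$ at every finite $x^*(w)$.

On some bounded interval, $\Phi$ takes infinitely many values $w$. For all of them except possibly the largest, $x(w)$ lies in the closure of that interval. Any three values $w_1<w_2<w_3$ of $\Phi$ satisfy $x(w_1)<x(w_3)$. Thus the points $x(w)$, and hence the points $x^*(w)$, include an infinite bounded set.

By Theorem 2, $h$ is affine and $F^*=F\circ h$. Take $H=h^{-1}$. The non-decreasing functions $\Phi$ and $\Phi^*\circ H$ have the same generalized inverse $x(w)$, so they agree at their points of continuity. □

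## 4. Normal noise

**Theorem 3** (identifiability from two levels)
Let $S$ have normal noises and admissible $\Phi_2,\dots,\Phi_m$, and let $a_0\ne a_1$. Let $S^*$ be a cascade of any length $m^*$, with normal noises and monotone non-affine $\Phi_2^*,\dots,\Phi_{m^*}^*$. Suppose that, for $j=0,1$, the output distribution of $S$ at $a_j$ equals that of $S^*$ at some level $a_j^*$. Then $S$ and $S^*$ are equivalent.

*Proof.* We use induction on $m$, with $m^*$ arbitrary. By Lemma 1 the two output distributions differ, so $a_0^*\ne a_1^*$. By Theorem 1, all the signals $X_k$ and $X_k^*$ have prime pairs. Write $W=W_m$ and $W^*=W_{m^*}^*$, and let $\sigma^2$ and $\sigma^{*2}$ be the variances of the last noises.

Suppose that $\sigma>\sigma^*$. Dividing characteristic functions, we see that at each level $W^*$ is distributed as $W$ plus independent normal noise of variance $\sigma^2-\sigma^{*2}$. The pair of $W^*$ is thus smoothed. For $m^*=1$ this is impossible, because $W^*$ is constant at each level. For $m^*>1$ it contradicts Lemma 4(a). The case $\sigma<\sigma^*$ is excluded in the same way.

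Therefore $\sigma=\sigma^*$, and $W$ and $W^*$ have the same pair. The variable $W$ is degenerate exactly when $m=1$, and $W^*$ exactly when $m^*=1$. So either both lengths are one and $a_j=a_j^*$, or both exceed one.

In the latter case, Lemma 4(b) gives an affine $H$ such that $X_{m-1}$ and $H^{-1}(X_{m^*-1}^*)$ have the same pair, and $\Phi_m=\Phi_{m^*}^*\circ H$ outside a countable set. Remove the last subsystem from each cascade and rescale the output of the second by $H^{-1}$. The resulting cascades satisfy the assumptions of the theorem, so the induction hypothesis completes the proof. □

**Corollary 1** (arbitrary input distribution)
Let $\Phi_1(U)$ not be almost surely constant. Among cascades with normal noises and admissible characteristics after the first, the distribution of $(U,Y)$ determines the cascade up to equivalence, with $\Phi_1^*(U)=H_1(\Phi_1(U))$ almost surely.

*Proof.* The conditional output distributions of the two cascades agree on a set of inputs of probability one. Choose two inputs in this set with different levels, and apply Theorem 3. For any other $u$ in the set, $S^*$ has the same output distribution at the levels $\Phi_1^*(u)$ and $H_1(\Phi_1(u))$. By Lemma 1 these levels coincide. □

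**Remark 1**
One level does not suffice when $m\ge2$. Choose any $m^*\ge2$ and any first $m^*-1$ subsystems with normal noise. Let the last characteristic be the non-decreasing map carrying the distribution of $X_{m^*-1}^*$ to that of $W_m$, and keep the last noise. The output distribution is unchanged.

**Remark 2**
None of the three requirements for admissibility can simply be omitted. An affine subsystem can be merged with its predecessor. If $\Phi_m$ is a relay, each output distribution depends on all earlier subsystems through a single probability. If $\Phi_2$ is even and $a_1=-a_0$, the two output distributions coincide.

## 5. Unknown noise

Some restriction on the noise is necessary. Consider a cascade with $m\ge2$, normal noises and characteristics that are increasing homeomorphisms of $R$. Let $G$ be the pair of $W_m$ at levels $a_0<a_1$. The homeomorphism $T=G_1^{-1}\circ G_0$ satisfies $T(w)>w$, so $T(\Psi(x))=\Psi(x+1)$ for some increasing homeomorphism $\Psi$. If $Z$ has distribution function $G_0\circ\Psi$, then $\Psi(j+Z)$ has distribution function $G_j$. With arbitrary noise, two subsystems would therefore reproduce both output distributions.

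We assume that each noise is a sum of independent terms,

$$Z_k=Z_k'+Z_k'',\qquad Z_k'\text{ normal},\qquad E\exp\big(c(Z_k'')^2\big)<\infty\text{ for some }c>0. \tag{5.1}$$

This covers all finite normal mixtures, as well as normal noise plus any bounded disturbance. We also assume that $\Phi_2,\dots,\Phi_m$ are admissible and grow at most linearly. Then

$$M_k(a,z)=E_a\exp(zW_k)$$

is entire in $z$. Because $Z_1$ has a normal component, it is also analytic in $a$.

We call the cascade *non-resonant* if there are no $k$ and no complex $z$ for which $M_k(\cdot,z)$ vanishes identically. Let $\mathcal N$ be the class of non-resonant cascades satisfying the above assumptions. Lemma 6 below gives a sufficient condition on the characteristics alone.

For a function $\psi$ of at most exponential growth, put

$$B_k\psi(w)=E\psi(\Phi_k(w+Z_{k-1})).$$

Then $B_k\psi$ is analytic, has at most exponential growth, and

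$$E_a\psi(W_k)=B_2\cdots B_k\psi(a). \tag{5.2}$$

**Lemma 5**
Let $\psi:R\to\mathbb C$ be analytic and non-constant. Then $\psi\circ\Phi_k$ is not almost everywhere constant. If $\psi$ has bounded variation or $\Phi_k$ is bounded, then $B_k\psi$ is non-constant and has bounded variation.

*Proof.* If $\psi\circ\Phi_k=c$ almost everywhere, all one-sided limits of $\Phi_k$ lie in the locally finite set $\psi^{-1}(c)$. Then $\Phi_k$ is a quantizer, which is excluded.

Under either additional assumption, $\psi\circ\Phi_k$ has bounded variation, so its derivative is a non-zero finite measure. The derivative of $B_k\psi$ is the convolution of this measure with the distribution of $-Z_{k-1}$. It is non-zero, because the characteristic function of the noise has only isolated zeros. □

The next proof finds each noise from common zeros, as in the blind identification of linear channels (Xu et al. 1995).

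**Theorem 4** (identifiability of the noise distributions)
To every $S\in\mathcal N$ and every level $a_0$ one can assign a countable set $D(S,a_0)$ with the following property. Let $S,S^*\in\mathcal N$, $a_1\notin D(S,a_0)$ and $a_1^*\notin D(S^*,a_0^*)$. If the output distribution of $S$ at $a_j$ equals that of $S^*$ at $a_j^*$ for $j=0,1$, then $S$ and $S^*$ are equivalent.

Hence a single rule, applied to the two output distributions, recovers each $S\in\mathcal N$ with probability one when the second level is drawn from a continuous distribution.

*Proof.* Let $D(S,a_0)$ consist of those $a_1$ for which, for some $k$, one of the following conditions fails:

(A) $M_k(a_0,\cdot)$ and $M_k(a_1,\cdot)$ have no common complex zero;

(B) the pair of $X_k$ is prime.

We first show that this set is countable. The function $M_k(a_0,\cdot)$ has countably many zeros $z$. For each of them, $M_k(\cdot,z)$ has countably many zeros, by non-resonance. This deals with (A).

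Let $F(a,\cdot)$ be the entire distribution function of $X_k$ at level $a$. If (B) fails, the pair factors through a non-affine entire function $s$, which cannot be one-to-one. By the open mapping theorem, $s(z)=s(z')$ for some $z$ with rational coordinates and some $z'\ne z$. Then

$$F(a_j,z)=F(a_j,z'),\qquad j=0,1.$$

The equation for $j=0$ confines $(z,z')$ to a countable set that does not depend on $a_1$. For each such $(z,z')$,

$$F(a,z)-F(a,z')=E_a\psi(W_k),\qquad\psi(w)=N(z-w)-N(z'-w),$$

where $N$ is the distribution function of $Z_k$.

The function $\psi$ is analytic, has an integrable derivative, and tends to zero as $w\to+\infty$. If it were constant, $N$ would have period $z-z'$. A real period is impossible for a distribution function, and a non-real period would make $N$ bounded on $\mathbb C$, by (2.1). So $\psi$ is non-constant. By (5.2) and Lemma 5, $E_a\psi(W_k)$ is a non-constant analytic function of $a$, and thus has countably many zeros. This deals with (B).

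Now suppose that the output distributions agree. Let $L$ and $L^*$ be the moment generating functions of the last noises. They are entire, have order at most two, and satisfy

$$L(z)M_m(a_j,z)=L^*(z)M_{m^*}^*(a_j^*,z),\qquad j=0,1.$$

By (A), the multiplicity of a zero of $L$ is the smaller of its multiplicities in these two products. The same holds for $L^*$. Hadamard's factorization theorem and the zero means give

$$L(z)=L^*(z)\exp(\beta z^2)$$

with real $\beta$.

If $\beta>0$, the pair of $W_{m^*}^*$ is smoothed. This is impossible for $m^*=1$, and it contradicts (B) and Lemma 4(a) for $m^*>1$. The case $\beta<0$ is symmetric. Thus the last noises have the same distribution, and $W_m$ and $W_{m^*}^*$ have the same pair.

As in the proof of Theorem 3, either both lengths are one or Lemma 4(b) removes the last subsystems. Conditions (A) and (B) pass to the shortened cascades and are unaffected by affine rescaling, so induction completes the proof. □

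**Lemma 6**
Let the noises satisfy (5.1). Suppose that each of the admissible characteristics $\Phi_2,\dots,\Phi_m$ is either bounded, or continuous and affine on each of two half-lines $(-\infty,-r]$ and $[r,\infty)$. Then the cascade belongs to $\mathcal N$.

*Proof.* Only non-resonance needs proof, and only for $k\ge2$ and $z\ne0$. Put $\psi_k(w)=e^{zw}$ and $\psi_{l-1}=B_l\psi_l$. By (5.2), it suffices to show that $\psi_1$ is non-constant.

Let $\mathcal E$ be the class of functions $ce^{\lambda w}+\rho(w)$, with complex $c,\lambda$, such that $\rho$ is not almost everywhere zero and $e^{Kw}\rho(w)$ is bounded for every large $K$. No member of $\mathcal E$ is constant.

Averaging over a noise $Z$ preserves $\mathcal E$. Indeed, the bounds on $\rho$ are preserved. Moreover, $e^{Kw}\rho(w)$ is integrable for large $K$, and averaging multiplies its Fourier transform by $E\exp((-K+it)Z)$, which has only isolated zeros.

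Suppose that $\psi_l$ is $e^{zw}$ or an analytic member of $\mathcal E$, and that $\Phi_l$ is of the second kind, with $\Phi_l(x)=bx+d$ for $x\ge r$. Then $\psi_l\circ\Phi_l$ is an exponential plus a remainder satisfying the bounds above. The remainder is non-zero in each of the three possible cases.

- If $b=0$, this follows from Lemma 5.
- If $b>0$ and $\psi_l\in\mathcal E$, the analytic remainder of $\psi_l$ cannot vanish on a half-line.
- If $b>0$ and $\psi_l=e^{zw}$, a zero remainder would force the continuous function $\Phi_l(x)-bx-d$ to take values in a discrete set. Then $\Phi_l$ would be affine.

Hence $\psi_{l-1}\in\mathcal E$. This continues until we reach $\psi_1$ or meet a bounded characteristic. In the latter case, Lemma 5 applies at that step and at all remaining steps. □

**Remark 3**
Non-resonance cannot be omitted from Theorem 4. The characteristic $\Phi_2(x)=x+\frac12\sin x$ commutes with shifts by $2\pi$. An independent disturbance equal to $\pm2\pi$ with equal probabilities can therefore be added to either $Z_1$ or $Z_2$, with the same output at every level.

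## 6. Identification algorithm

We return to normal noises, with standard deviations $\sigma_k$. Let $(U_1,Y_1),\dots,(U_n,Y_n)$ be independent observations, where $U$ has any distribution on $R^p$. In particular, it may be concentrated at two points. We use the minimum distance method of Wolfowitz (1957).

For a positive integer $J$, let $\mathcal K_J$ be the set of cascades of length at most $J$ that satisfy the following conditions. All $\sigma_k$ lie in $[1/J,J]$. Every $\Phi_k$ has Lipschitz constant at most $J$ and $|\Phi_k(0)|\le J$. For $k\ge2$, $\Phi_k$ is non-decreasing and

$$\max_{|x|,|x'|\le J}\Big|\Phi_k(x)+\Phi_k(x')-2\Phi_k\Big(\frac{x+x'}2\Big)\Big|\ge\frac1J. \tag{6.1}$$

Convergence of cascades means eventual equality of lengths, convergence of the $\sigma_k$, and locally uniform convergence of the $\Phi_k$. The sets $\mathcal K_J$ are increasing and compact. Their characteristics after the first are admissible, by continuity and (6.1).

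Let $\varphi_A(t\mid u)$ be the characteristic function of the output of a cascade $A$ at input $u$. With $\Gamma$ the standard normal distribution on $R^{p+1}$, put

$$d_n^2(A)=\int\Big|\frac1n\sum_{j=1}^ne^{is\cdot U_j}\big(e^{itY_j}-\varphi_A(t\mid U_j)\big)\Big|^2\,\Gamma(ds,dt). \tag{6.2}$$

Let $J_n$ be the least $J$ with $\min_{\mathcal K_J}d_n\le n^{-1/5}$, or $J_n=1$ if there is none. Our estimate $\widehat S_n$ is a measurably chosen minimizer of the continuous function $d_n$ on $\mathcal K_{J_n}$.

To compare cascades, fix $u_0$ in the support of $U$. The *normal form* of a cascade is obtained by increasing affine rescalings which make $\sigma_k=1$ for $k<m$ and make all hidden signals vanish in the noise-free response to $u_0$. It is the same for equivalent cascades and depends continuously on the cascade.

**Theorem 5** (strong consistency of $\widehat S_n$)
Let the noises be normal, let all $\Phi_k$ be Lipschitz, and let $\Phi_2,\dots,\Phi_m$ be monotone and non-affine. Suppose that $\Phi_1(U)$ is not almost surely constant. Then, with probability one, $\widehat S_n$ has length $m$ for all large $n$ and, in normal form,

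$$\widehat\sigma_{m,n}\to\sigma_m,\qquad\widehat\Phi_{k,n}\to\Phi_k\quad(1\le k\le m).$$

The convergence of $\widehat\Phi_{k,n}$ is locally uniform on $R$ for $k\ge2$, and locally uniform on the support of $U$ for $k=1$.

*Proof.* The true cascade $S$ belongs to some $\mathcal K_J$. For $A=S$, the summands in (6.2) are independent, centred and bounded, so $Ed_n^4(S)\le Cn^{-2}$. Hence

$$P\{d_n(S)>n^{-1/5}\}\le Cn^{-6/5}.$$

By the Borel–Cantelli lemma, almost surely $\widehat S_n\in\mathcal K_J$ and $d_n(\widehat S_n)\le n^{-1/5}$ for all large $n$. Almost surely, too, the empirical distribution of the observations converges weakly to that of $(U,Y)$. Fix an outcome with these properties.

Let a subsequence of $\widehat S_n$ converge to $A\in\mathcal K_J$. Along it, $\varphi_{\widehat S_n}(t\mid u)\to\varphi_A(t\mid u)$ for every $t$, locally uniformly in $u$. Bounded convergence in (6.2) gives

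$$E\,e^{is\cdot U}\big(e^{itY}-\varphi_A(t\mid U)\big)=0$$

for almost all $(s,t)$, and hence for all $(s,t)$ by continuity.

Thus $A$ and $S$ give the same distribution of $(U,Y)$. By Corollary 1 they are equivalent. The relation between their first characteristics extends by continuity to the whole support of $U$. Every limit point therefore has the length and normal form of $S$, and compactness of $\mathcal K_J$ completes the proof. □

## 7. Final remarks

If the subsystems have external inputs of their own, as in Greblicki and Krzyżak (1979), the results apply with those inputs held fixed. The affine rescalings may then depend on the fixed values.

The proofs rest on analytic continuation and give no rate of convergence. We also make no claim that the algorithm of § 6 is computationally efficient. Whether finitely many levels identify general cascades with vector interconnections remains open here, since the uniformization argument of Lemma 3 is confined to one complex variable.
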